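# On Entropic Causal Inference with High-Entropy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic causal inference decides which of two categorical variables causes the other by asking which direction can be explained with less total entropy. The exact rule uses minimum-entropy couplings, and the algorithm used in practice replaces them by greedy couplings. For variables with $n$ states, existing guarantees require the noise to have entropy $o(\log\log n)$. The setting for which the method was proposed, a random mechanism with $cn$ noise states, was covered only conditionally on a conjecture. In this paper, we show that low noise entropy is not needed in this random model. We prove that the greedy algorithm finds the cause with high probability for every number of noise states between $\mathrm{polylog}(n)$ and $n^2$. This includes $cn$ states for every $c>0$, and noise entropy up to $2\log n$. We prove the same for the exact rule, except when the number of noise states lies between $n/C$ and $Cn$ for a constant $C$.

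## 1 Introduction

Many decisions in science and policy depend on knowing which of two correlated quantities drives the other. Experiments can answer this question, but they are often expensive or impossible, and so a large literature studies how to orient a pair of variables from observations alone. Every joint distribution can be generated in both directions, so some modeling assumption is needed. Assumptions such as additive noise [10] rely on the numerical values of the variables, and do not apply to categorical data.

Kocaoglu, Dimakis, Vishwanath and Hassibi [1] proposed a method for the categorical case. An explanation $Y=f(X,E)$, with $E$ independent of $X$, consumes $H(X)+H(E)$ units of entropy. The method finds the cheapest explanation in each direction and prefers the cheaper one. Finding it is NP-hard, so their algorithm uses a greedy approximation.

The justification for the method has been that the true noise has low entropy. For a random mechanism on $n$ states, Kocaoglu et al. conjectured an entropy inequality for $H(E)\le\log n+O(1)$. Assuming it, they deduced that the cause is identified when $E$ has $cn$ states [1, Proposition 2], and they supported the conjecture by simulating the greedy algorithm. Later work proved guarantees for $H(E)=O(1)$ and $H(E)=o(\log\log n)$ [3, 4].

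Our focus is the case of $cn$ states, and the case of still more noise. The first is delicate. The costs of the two directions differ by an amount that vanishes with $n$, and the outcome depends on the leading constants of their error terms.

**Roadmap of the paper.** Sections 1.1 and 1.2 describe our results and earlier work. Section 2 defines the model and poses two problems. Section 3 studies how the conditional distributions vary in each direction. Section 4 analyzes the exact rule, and Section 5 analyzes the greedy algorithm. Section 6 lists what remains open.

### 1.1 Our Results

We work in the model of [1, Proposition 2]. The mechanism is a uniformly random function, and the distribution of the cause is uniform on the simplex. The distribution of the noise, on $\theta$ states, may be uniform on its simplex or any fixed distribution satisfying a moment condition. We allow $\mathrm{polylog}(n)\le\theta\le n^2$. The *overhead* of an explanation is the entropy it uses beyond $H(X,Y)$.

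- We prove that the exact rule finds the cause with high probability when $\theta\le n/C$ or $\theta\ge Cn$ (Theorem 1). Thus the conclusion of [1, Proposition 2] holds unconditionally for all sufficiently small and all sufficiently large $c$.
- We prove that the greedy algorithm finds the cause with high probability throughout the range, including $\theta=cn$ for every $c$ (Theorem 2). Its overhead in the wrong direction exceeds its overhead in the true direction by a factor of at least $\sqrt2-o(1)$.

### 1.2 Related Work

Kocaoglu et al. [1] prove identifiability when complexity is measured by support size, and state Conjecture 1 for Shannon entropy. That conjecture compares reverse explanations with the noise that generated the data. The inference rule instead compares explanations computed from the data in both directions. We analyze the rule directly, and neither assume nor prove the conjectured inequality.

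The closest results are due to Compton et al. They prove identifiability for $H(E)=O(1)$ in [3] and for $H(E)=o(\log\log n)$ in [4], where they also treat larger graphs. Their rule compares only the noise entropies. Their theorems allow more general distributions for the cause and the noise than ours, but only at these low entropies. We use their view of a random mechanism as a balls-and-bins process. Their experiments suggest that entropy $\alpha\log n$ is tolerable for $\alpha<1$ [3].

Minimum-entropy coupling is NP-hard [5]. The greedy algorithm [1, 2] and other algorithms have additive approximation guarantees [6, 7, 8], and Wang [9] gives an additive approximation scheme. A constant additive guarantee cannot decide our question, because the gap between the two directions tends to zero.

Several of our techniques have precedents. Lemma 4.5 combines the dyadic matching used to bound transport distances [11] with geometric splitting, as in Li [7]. Lemma 3.3 uses a linearization in the style of Bahadur [12] and a simple case of the tensorization of maximal correlation [13].

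## 2 Problem Formulation

### 2.1 Setup

Let $X\in[n]$ have distribution $p$, let $E\in[\theta]$ be independent of $X$ with distribution $q$, and let $Y=f(X,E)$. We draw $p$ uniformly from the simplex. Independently, we draw $f$ uniformly from all maps $[n]\times[\theta]\to[n]$. The learner sees the joint distribution $P(x,y)$. We call the distributions $P(\cdot\mid X=x)$ *rows* and the distributions $P(\cdot\mid Y=y)$ *columns*.

Logarithms are natural, and $L=\log n$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. Both $\theta$ and $q$ may depend on $n$.

**Definition 2.1 (Regular Noise).** For a constant $K$, the distribution $q$ is *$K$-regular* if
$$\max_e\theta q_e\le KL\qquad\text{and}\qquad\frac1\theta\sum_e(\theta q_e)^4\le K.$$

**Remark 2.2.** A uniform point of the simplex is a normalized vector of independent exponential variables. It is therefore $25$-regular with high probability when $\theta\to\infty$ and $\theta\le n^2$. The uniform distribution on $[\theta]$ is also regular. Regular noise has $H(E)=\log\theta-O(1)$. We stop at $\theta=n^2$, which is enough states to generate any joint distribution [1, Lemma 2].

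### 2.2 Exact Inference Problem

**Definition 2.3 (Refinement).** A distribution $Q$ *refines* a distribution $P$ if the entries of $Q$ can be partitioned into groups whose sums are the entries of $P$.

A noise variable with distribution $Q$ can generate $Y$ from $X$ exactly when $Q$ refines every row. Allowing countably many states changes nothing, since states that behave identically in every row can be merged.

**Definition 2.4 (Minimum Overhead).** Let
$$\Delta_\to=\min_{Q\text{ refines all rows}}H(Q)-H(Y\mid X),\qquad \Delta_\leftarrow=\min_{Q\text{ refines all columns}}H(Q)-H(X\mid Y).$$

The cheapest explanations in the two directions have total entropies $H(X,Y)+\Delta_\to$ and $H(X,Y)+\Delta_\leftarrow$. The exact rule therefore selects the direction with smaller overhead.

**Problem 2.5.** For which $\theta$ is $\Delta_\to<\Delta_\leftarrow$ with high probability?

### 2.3 Greedy Inference Problem

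**Definition 2.6 (Greedy Coupling [1, Algorithm 1]).** Given a family of distributions, repeat the following for $i=1,2,\dots$ until no mass remains. Select a largest remaining entry in each distribution, breaking ties arbitrarily. Let $g_i$ be the smallest selected value, and subtract $g_i$ from each selected entry.

The sequence $g$ is nonincreasing and refines every distribution in the family. Define the *greedy overheads* $G_\to$ and $G_\leftarrow$ by using $g$ in place of the minimizer in Definition 2.4. Then $G_\to\ge\Delta_\to$ and $G_\leftarrow\ge\Delta_\leftarrow$.

**Problem 2.7.** For which $\theta$ is $G_\to<G_\leftarrow$ with high probability?

**Example 2.8.** Let $p=(\frac23,\frac13)$, with rows $(\frac34,\frac14)$ and $(\frac14,\frac34)$. The rows agree after sorting, so $G_\to=0$. The columns are $(\frac67,\frac17)$ and $(\frac25,\frac35)$. Their greedy coupling is $(\frac35,\frac9{35},\frac17)$, and $G_\leftarrow>0$. The overhead measures how much the sorted conditional distributions disagree, regardless of how large their entropies are.

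## 3 Characterizing the Sorted Conditional Distributions

We begin with notation. From now on, $q$ is $K$-regular and $L^A\le\theta\le n^2$, where $A$ is a sufficiently large absolute constant. Positive constants $c,C$ depend only on $K$. The notation $\tilde O$ hides such constants and a fixed power of $L$. A quantity is *negligible* if it is smaller than every fixed power of $1/n$. Put
$$\omega=n/\theta,\qquad b=\max(1,\omega),\qquad\sigma=\max(\omega,\sqrt\omega).$$
Note that $\sigma^2=\omega b$ and $\sigma\le b$. We call the range $L^{-A}\le\omega\le L^A$ the *window*. The powers hidden by $\tilde O$ do not depend on $A$, except in statements restricted to the window.

Let $w_e=nq_e$, and define
$$Z_{xy}=\sum_e w_e\mathbf 1\{f(x,e)=y\}=nP(y\mid x).$$
Each $Z_{xy}$ is distributed as $Z=\sum_e w_e\xi_e$, where the $\xi_e$ are independent Bernoulli$(1/n)$ variables. Regularity gives
$$\mathbb EZ=1,\qquad\frac\omega2\le\operatorname{Var}Z\le K\omega,\qquad\mathbb E(Z-1)^4\le C\omega\sigma^2,\qquad\Pr[Z>0]\le\frac1b.\tag{1}$$
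By Bernstein's inequality, there is $T=1+\tilde O(\sigma)=\tilde O(b)$ such that, except with negligible probability,
$$|Z_{xy}-1|\le T-1\quad\text{for all }x,y.\tag{2}$$

Besides the inequalities of Bernstein and McDiarmid, we use three published results.

- **Freedman's inequality [14].** Let $M$ be the final value of a martingale that starts at $0$, has increments bounded by $2$ in absolute value, and has conditional variances summing to $\mathcal V$. Then $\Pr[|M|>\sqrt{2V\tau}+2\tau,\ \mathcal V\le V]\le2e^{-\tau}$.
- **Kolmogorov's converse exponential inequality [15, Theorem 5.2.2].** Let $\Xi$ be a sum of independent centered variables bounded by $B$ in absolute value, with $\operatorname{Var}\Xi=V$. Fix $\eta>0$. If $z$ is sufficiently large and $zB/\sqrt V$ is sufficiently small in terms of $\eta$, then $\Pr[\Xi<-z\sqrt V]\ge e^{-(1+\eta)z^2/2}$.
- **Negative association [16].** When balls are placed in bins independently, increasing functions of the contents of distinct bins are negatively associated. Hoeffding's inequality holds for sums of such bounded variables.

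### 3.1 Characterizing the Rows

For an interval $I$, let $N_x(I)=\#\{y:Z_{xy}\in I\}$. Write $Z^{<e}$ and $Z^{>e}$ for the parts of the sum $Z$ before and after the index $e$. Define
$$\psi_e(z)=\Pr[z+w_e+Z^{>e}\in I]-\Pr[z+Z^{>e}\in I],\qquad v(I)=\frac1n\sum_e\operatorname{Var}\psi_e(Z^{<e}).$$
When $I=(t,\infty)$, we write $N_x(t)$ and $v(t)$.

**Lemma 3.1.** For every interval $I$ and every real $\beta$,
$$v(I)\le\frac n{n-1}\operatorname{Var}\big(\mathbf 1\{Z\in I\}-\beta Z\big)\qquad\text{and}\qquad v(I)\le\frac4{\omega^2}.\tag{3}$$
Moreover, for each $x$ and $0<\tau\le L^2$, except with probability $2e^{-\tau}$ plus a negligible term,
$$|N_x(I)-\mathbb EN_x(I)|\le\sqrt{2nv(I)\tau}+\tilde O(1+\theta^{3/4}n^{-1/2}).\tag{4}$$

*Proof.* Reveal the $\xi_e$ in order. The martingale increments of $\mathbf 1\{Z\in I\}-\beta Z$ are $(\xi_e-\frac1n)(\psi_e(Z^{<e})-\beta w_e)$. Their variances sum to at least $(1-\frac1n)v(I)$, which gives the first bound. For the second, use
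$$\operatorname{Var}\psi_e(Z^{<e})\le\mathbb E\big(\psi_e(Z^{<e})-\psi_e(0)\big)^2\le4\theta/n.$$

Next reveal $f(x,1),\dots,f(x,\theta)$ in order. The $e$-th martingale increment of $N_x(I)$ is
$$\sum_y\Big(\mathbf 1\{f(x,e)=y\}-\frac1n\Big)\psi_e(Z_{xy}^{<e}),$$
which is bounded by $2$ in absolute value. The conditional variances sum to at most
$$\frac1n\sum_e\sum_y\big(\psi_e(Z^{<e}_{xy})-\mathbb E\psi_e(Z^{<e})\big)^2.$$
This expression has mean $nv(I)$. Changing one value of $f$ affects only two indices $y$, and so changes the expression by at most $8\theta/n$. By McDiarmid's inequality, it is at most $nv(I)+\tilde O(\theta^{3/2}/n)$ except with negligible probability. Freedman's inequality gives (4). ∎

For a family of distributions on $n$ points, let $\ell_i$ be the minimum, over the family, of the $i$-th largest entry. We call $\delta=1-\sum_i\ell_i$ the *deficit* of the family. Let $\delta_\to$ be the deficit of the rows, and put
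$$J=\int_0^T\sqrt{v(t)}\,dt.$$

**Lemma 3.2.** With high probability, the following hold.

1. In the window, $\delta_\to\le(1+o(1))J\sqrt{2L/n}+\tilde O(n^{-3/4})$.
2. If $\theta\le n$, then $\delta_\to=\tilde O(\theta^{-1}+n^{-1/2})$.
3. If $\theta\ge n$, then $\delta_\to=\tilde O(\sigma/\sqrt n)$.

*Proof.* We have $\#\{i:n\ell_i>t\}=\min_xN_x(t)$ and $\int_0^\infty\mathbb EN_1(t)\,dt=n$. Hence
$$n\delta_\to=\int_0^\infty\big(\mathbb EN_1(t)-\min_xN_x(t)\big)\,dt.$$
The range $t>T$ contributes at most a negligible amount, since $Z\le n$ and $\Pr[Z>T]$ is negligible.

Fix $\eta>0$ and $t\le T$. By a union bound over rows, the integrand exceeds the bound (4) with $\tau=(1+\eta)L$ with probability $O(n^{-\eta})$. Applying (4) also with $\tau=L^2$, the expected excess is $O(n^{-\eta}L)\sqrt{nv(t)}$ plus a negligible term. Integrate, apply Markov's inequality, and let $\eta\to0$. With high probability,
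$$\delta_\to\le(1+o(1))J\sqrt{2L/n}+\tilde O\big(b(1+\theta^{3/4}n^{-1/2})/n\big).$$
This gives part 1. It also gives part 2, because $J\le2T/\omega=\tilde O(1)$ when $\theta\le n$.

For part 3, on the event (2) the integrand is nonpositive for $t<2-T$. The interval $[2-T,T]$ has length $\tilde O(\sigma)$. At each of its points, negative association bounds the integrand by $\tilde O(\sqrt n)$ except with negligible probability. Integrating and applying Markov's inequality finishes the proof. ∎

### 3.2 Characterizing the Columns

Write $p_x=s_x/(n\bar s)$, where the $s_x$ are independent standard exponential variables with average $\bar s$. With high probability,
$$\max_xs_x\le2L,\qquad\bar s=1+o(1),\qquad\|s\|_2^2=(2+o(1))n.\tag{5}$$

Whenever we study columns, we replace $Z$ and $Z_{xy}$ by their minima with $T$. On the event (2), this changes no column. It changes the moments used below by negligible amounts.

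Let $W_{xy}=s_xZ_{xy}$ and $R_y=nP(y)$. Column $y$, scaled to have total mass $n\bar s$, has entries $W_{xy}/R_y$. Before conditioning on $s$, the variables $W_{1y},\dots,W_{ny}$ are independent copies of a variable $W$ with
$$F(t):=\Pr[W>t]=\mathbb E\big[e^{-t/Z}\mathbf 1\{Z>0\}\big].$$

With high probability, for all $y$ and all intervals $I\subseteq(0,\infty)$,
$$|R_y-1|=\tilde O(\theta^{-1/2}),\tag{6}$$
$$\big|\#\{x:W_{xy}\in I\}-n\Pr[W\in I]\big|=\tilde O\big(1+\sqrt{n\Pr[W\in I]}\big).\tag{7}$$
Indeed, given $s$ satisfying (5), $R_y$ is a sum of independent terms of size $\tilde O(1/\theta)$, with mean $1$ and variance $O(1/\theta)$. So (6) follows from Bernstein's inequality. For (7), divide $(0,\infty)$ into at most $n$ intervals of probability at most $1/n$, and apply Bernstein's inequality to every union of consecutive ones. The analogue of (7) holds for the sample $s_1,\dots,s_n$ as well. We work on all these events. In particular, the scaled entries are at most $4LT$.

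Let $M_y(t)=\#\{x:W_{xy}/R_y>t\}$. For a finite set $S$ of positive thresholds, define
$$M_y(S)=\sum_{t\in S}M_y(t),\qquad\Gamma(S)=\sum_yP(y)M_y(S)-\min_yM_y(S)\ \ge0.$$
With $\beta(t)=-tF'(t)$, also define
$$\zeta_{xy}(S)=\sum_{t\in S}\Big(\mathbf 1\{W_{xy}>t\}-\frac{\beta(t)}{\bar s}W_{xy}\Big),\qquad V(S)=\sum_x\operatorname{Var}(\zeta_{x1}(S)\mid s).$$

**Lemma 3.3.** Let $S_u=\{u,2u,\dots,ku\}$, where $k=\tilde O(1)$. Let $U\subset(0,\infty)$ be a fixed interval of length $\tilde O(b)$. With high probability,
$$\int_U\Gamma(S_u)\,du\ge(1-o(1))\sqrt{2L}\int_U\sqrt{V(S_u)}\,du-\tilde O\Big(\frac{\sqrt{n\sigma}}{\min(n,\theta)^{1/4}}\Big).$$

*Proof.* Put $m=\min(n,\theta)=n/b$ and $\kappa=m^{1/2}\theta^{-1/4}\ge1$. Then $b\kappa=\sqrt{n\sigma}\,m^{-1/4}$.

We first remove the normalization by $R_y$. As a function of $\log t$, the function $F$ has first and second derivatives bounded in absolute value by $\Pr[Z>0]\le1/b$. Thus $0\le\beta(t)\le1/b$, and
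$$F(tR_y)-F(t)=-\beta(t)(R_y-1)+O\big((R_y-1)^2/b\big).$$
Apply (7) to the interval between $t$ and $tR_y$, and use (6). This gives, for all $t$ and $y$,
$$M_y(t)=\#\{x:W_{xy}>t\}-n\beta(t)(R_y-1)\pm\tilde O(\kappa).$$
Since $nR_y=\sum_xW_{xy}/\bar s$, we obtain
$$M_y(S_u)=a(u)+\Xi_y\pm\tilde O(\kappa),\qquad\Xi_y=\sum_x\big(\zeta_{xy}(S_u)-\mathbb E[\zeta_{xy}(S_u)\mid s]\big),\tag{8}$$
where $a(u)$ does not depend on $y$.

Fix $u$ and $\eta\in(0,\frac12)$, and condition only on a value of $s$ satisfying (5). Each $\Xi_y$ is a sum of independent terms of size $\tilde O(1)$, with variance $V=V(S_u)$. Suppose that $V$ exceeds a sufficiently large power of $L$. Kolmogorov's inequality shows that the event
$$\Xi_y<-(1-\eta)\sqrt{2VL}$$
has probability $\pi\ge n^{-(1-\eta)}$.

These events are nearly uncorrelated. Each is the same function of the indicators $(\mathbf 1\{f(x,e)=y\})_{x,e}$. Expand this function in the orthonormal basis of products of standardized indicators. For two different columns, products over different index sets are uncorrelated. Products over the same set of size $j$ have correlation $(-1/(n-1))^j$. So the covariance of two events is at most $\pi/(n-1)^2$. The number of events that occur has mean $n\pi$ and variance at most $2n\pi$. At least one occurs, except with probability $2n^{-\eta}$.

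By Markov's inequality, $\frac2n\sum_y|\Xi_y|\le\eta\sqrt{2VL}$ except with probability $O(\eta^{-1}L^{-1/2})$. Call $u$ *bad* if either of these two exceptions occurs. If $u$ is not bad, then (8) and $P(y)\le2/n$ give
$$\Gamma(S_u)\ge(1-2\eta)\sqrt{2VL}-\tilde O(\kappa).$$
When $V$ is below the required power of $L$, this inequality holds trivially, and we do not call $u$ bad.

Finally, the integral of $\sqrt{V(S_u)}$ over bad $u$ has conditional expectation $o(1)\int_U\sqrt{V(S_u)}\,du$. Apply Markov's inequality and let $\eta\to0$. ∎

## 4 Characterizing the Minimum Overhead

Our answer to Problem 2.5 is the following.

**Theorem 1.** There is an absolute constant $A$, and for every $K$ a constant $C_0$, with the following property. Let $q$ be $K$-regular, with $\log^An\le\theta\le n^2$. If $\theta\le n/C_0$ or $\theta\ge C_0n$, then $\Delta_\to<\Delta_\leftarrow$ with high probability.

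We bound the reverse overhead from below in Proposition 4.1. We then bound the forward overhead from above, outside the window in Proposition 4.3 and inside it in Proposition 4.4. Together these imply the theorem.

### 4.1 Bounding the Reverse Overhead

**Proposition 4.1.** For all $L^A\le\theta\le n^2$, with high probability $\Delta_\leftarrow\ge c\sqrt{\sigma L/n}$.

*Proof.* For $u>0$, let $\varphi_u(a)=\#\{j\ge1:a>ju\}$. For a vector $P$, let $\varphi_u(P)=\sum_i\varphi_u(P_i)$. The function $\varphi_u$ is superadditive, so $\varphi_u(Q)\le\varphi_u(P)$ whenever $Q$ refines $P$. As $\varepsilon\to0$,
$$\int_\varepsilon^\infty\varphi_u(a)\,du=\sum_{j<a/\varepsilon}\Big(\frac aj-\varepsilon\Big)=a\log\frac a\varepsilon+(\gamma_0-1)a+o(1),$$
where $\gamma_0$ is Euler's constant. Hence, for finite distributions,
$$H(Q)-H(P)=\int_0^\infty\big(\varphi_u(P)-\varphi_u(Q)\big)\,du.$$

Let $Q$ refine every column. Then $\varphi_u(Q)$ is at most the minimum of $\varphi_u$ over the columns. Average the last identity over $y$ and rescale by $n\bar s$. With $k=\lceil4LT/b\rceil$ in the definition of $S_u$, we get
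$$\Delta_\leftarrow\ge\frac1{n\bar s}\int_b^{2b}\Gamma(S_u)\,du.\tag{9}$$
We will show that $V(S_u)\ge cn\sigma/b^2$ for $u\in[b,2b]$. Lemma 3.3 and (9) then prove the proposition, because $\min(n,\theta)\ge L^A$ makes the error term small.

Let $Z'$ be an independent copy of $Z$, and let $D=(Z-Z')_+$. Consider the event
$$\mathcal E=\{0<D\le C_1\sigma,\quad c_1b\le Z\le C_2b\}.$$
We have $\mathbb ED^2=\operatorname{Var}Z\ge\omega/2$. By (1), the contributions to $\mathbb ED^2$ from outside $\mathcal E$ are bounded as follows.

1. The event $D>C_1\sigma$ contributes at most $\mathbb ED^4/(C_1\sigma)^2\le C\omega/C_1^2$.
2. The event $\{D\le C_1\sigma,\ Z>C_2b\}$ contributes at most $C_1^2\sigma^2/(C_2b)=C_1^2\omega/C_2$.
3. If $\omega\ge1$, the event $Z<c_1b$ contributes at most $c_1\omega\,\mathbb EZ$. If $\omega<1$ and $c_1\le\frac12$, it contributes at most $c_1^2\Pr[Z<\frac12]\le4Kc_1^2\omega$.

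Choose $C_1$, then $C_2$, and $c_1$ so that each contribution is at most $\omega/8$. Then $\mathbb E[D^2\mathbf 1_{\mathcal E}]\ge\omega/8$, and therefore
$$\mathbb E\big[(D/Z)\mathbf 1_{\mathcal E}\big]\ge\frac{c\omega}{\sigma b}=\frac{c\sigma}{b^2}.\tag{10}$$

For a coefficient $\gamma$ that does not depend on $x$,
$$V(S_u)=\frac12\,\mathbb E_{Z,Z'}\sum_x\big(\varphi_u(s_xZ)-\varphi_u(s_xZ')-\gamma s_x(Z-Z')\big)^2.$$
Fix $(Z,Z')\in\mathcal E$. Put $a=u/Z$, $\varepsilon=D/Z\in(0,1]$ and $\rho=\gamma aD$. The number $a$ lies between two positive constants. There are two cases.

- Suppose $|\rho|>\frac14$. For $s_x\in(a/2,a]$, both values of $\varphi_u$ are zero. The summand is $(\rho s_x/a)^2\ge\frac1{64}$.
- Suppose $|\rho|\le\frac14$. For $s_x\in(a,a(1+\varepsilon)]$, we have $u<s_xZ\le2u$ and $s_xZ'\le u(1-\varepsilon^2)$. The summand is $(1-\rho s_x/a)^2\ge\frac14$.

Each of the two intervals contains at least $cn\varepsilon-\tilde O(1)$ of the $s_x$. By (10), $V(S_u)\ge cn\sigma/b^2-\tilde O(1)$. The last term can be absorbed, since $n\sigma/b^2\ge\min(\theta,\sqrt n)\ge L^A$. ∎

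### 4.2 Bounding the Forward Overhead Outside the Window

Outside the window, the greedy coupling is already good enough.

**Lemma 4.2.** Consider a family of distributions on $n$ points, with deficit $\delta$ and all entries at most $a$. Its greedy coupling satisfies $g_i\ge\ell_i$. For every $P$ in the family,
$$H(g)-H(P)\le\delta\log\frac{2e^2na}\delta.$$

*Proof.* Before step $i$, one of the $i$ largest entries of each distribution is still intact. Hence $g_i\ge\ell_i$. Set $\ell_i=0$ for $i>n$ and $r_i=g_i-\ell_i$, so that $\sum_ir_i=\delta$. The case $\delta=0$ is immediate.

At most $\delta$ mass remains after $n$ steps. Every step removes at least a $1/n$ fraction of what remains. Thus
$$\sum_iir_i\le n\delta+\sum_{i>n}(i-n)g_i\le2n\delta.$$
A distribution on the positive integers with mean at most $2n$ has entropy at most $\log(2en)$.

The function $h(t)=t\log(ea/t)$ is subadditive and is increasing on $[0,a]$. Since $g$ and $P$ have the same total mass,
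$$H(g)-H(P)=\sum_ih(g_i)-\sum_ih(P_i)\le\sum_ih(r_i)=\delta\log\frac{ea}\delta+\delta H(r/\delta).$$
This gives the bound. ∎

**Proposition 4.3.** Outside the window, with high probability $G_\to=o(\Delta_\leftarrow)$.

*Proof.* Use Lemma 4.2 with $a=1$, Lemma 3.2 and Proposition 4.1. The ratio $G_\to/\Delta_\leftarrow$ is $\tilde O(\theta^{-1/2}+\omega^{-1/2})$ when $\omega>L^A$. It is $\tilde O(\omega^{1/4})$ when $\omega<L^{-A}$. Both bounds tend to zero for large $A$. ∎

### 4.3 Bounding the Forward Overhead Inside the Window

Lemma 4.2 loses a factor of order $L$, which is too much when $\theta=cn$. We avoid the loss by matching entries at many scales.

**Proposition 4.4.** Let $\Lambda=1+\log(b/\sigma)$. In the window, with high probability
$$\Delta_\to\le C\Lambda\,\sigma b^{-2/3}\sqrt{L/n}.$$

*Proof.* We first prove a deterministic lemma. Consider a family of distributions on $n$ points, scaled to have total mass $n$. For an interval $I$, let $\operatorname{osc}(I)$ be the difference between the largest and smallest number of entries that a member has in $I$. Write $\log_+t=\log\max(1,t)$, and set
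$$\operatorname{cost}(I)=|I|\Big(4+\log_+\frac{\sup I}b+\log_+\frac b{|I|}\Big).$$

**Lemma 4.5.** Take a finite binary tree of intervals whose root contains every scaled entry, and in which the children of each node partition it. Mark one child $I^\circ$ of each internal node $I$. Then there is a common refinement $Q$ such that, for every $P$ in the family,
$$n\big(H(Q)-H(P)\big)\le\sum_{I\text{ internal}}\operatorname{osc}(I^\circ)\operatorname{cost}(I)+n\max_{I\text{ leaf}}\operatorname{cost}(I).$$

*Proof.* Let $c_I$ be the smallest number of entries that a member has in $I$. Create $c_I$ *slots* at each leaf. At an internal node with children $I',I''$, create $c_I-c_{I'}-c_{I''}\ge0$ slots. This number is at most $\operatorname{osc}(I^\circ)$, as we see by considering a member with fewest entries in the unmarked child.

There are $n$ slots in total. Working upward from the leaves, each member can assign its entries bijectively to slots whose intervals contain them.

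Let slot $i$ have interval $I_i$, of length $\lambda_i$. Cut a piece of size $\max(0,\inf I_i)$ from the entry assigned to it. These pieces are common to all members. Each member is left with remainders of size at most $\lambda_i$, and all members have the same remaining mass.

Now run stages $j=0,1,\dots$. In stage $j$, as long as every member has a remainder of size at least $b2^{-j}$, cut a piece of that size from each member. At the end of stage $j$, the remaining mass is at most $\sum_i\min(\lambda_i,b2^{-j})$. The pieces therefore form a common refinement $Q$.

Let $h(t)=t\log(b/t)$. The quantity $n(H(Q)-H(P))$ is the sum of $h$ over the pieces, minus its sum over the scaled entries of $P$. Replacing entry $i$ by its first piece increases $h$ by at most $\lambda_i(1+\log_+(\sup I_i/b))$. A piece cut in stage $j$ contributes $j\log2$ per unit mass. So the later pieces contribute at most
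$$\log2\sum_{j\ge0}\sum_i\min(\lambda_i,b2^{-j})\le\sum_i\lambda_i\Big(\log_+\frac b{\lambda_i}+3\log2\Big).$$
The total is at most $\sum_i\operatorname{cost}(I_i)$, which proves the lemma. ∎

We apply the lemma to the rows. Let $z_0=0$ if $\omega\ge1$, and $z_0=1$ otherwise. By (1), for every $r\ge0$,
$$b\Pr[Z\ne z_0,\ |Z-z_0|\ge r\sigma]\le C(1+r)^{-4}.\tag{11}$$
Let $R$ be the smallest number of the form $2^j\sigma$ that is at least $6T$. Start with the root $(z_0-R/3,\ z_0+2R/3]$, and bisect until the intervals have length at most $1/n$. At every split, mark a child that does not contain $z_0$.

The point $z_0$ has relative position $\frac13$ or $\frac23$ in every node containing it. Thus every marked node $I$ is at distance at least $|I|/3$ from $z_0$.

There are $\tilde O(n)$ nodes. By (4) with $\tau=3L$, with high probability all of them satisfy
$$\operatorname{osc}(I)\le C\sqrt{nv(I)L}+\tilde O(n^{1/4}).$$
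There are $O(L)$ levels, each of total length $R=\tilde O(1)$. The error terms and the leaves therefore contribute $\tilde O(n^{1/4})$ to the bound in Lemma 4.5.

For the main terms, write $\mu(I)=b\Pr[Z\in I]$. By (3), $v(I)\le\min(4b^{-2},2\Pr[Z\in I])$. Taking a weighted geometric mean gives
$$\sqrt{v(I)}\le Cb^{-2/3}\mu(I)^{1/3}.$$
If a marked node has length $\lambda\sigma$ and distance $r\sigma$ from $z_0$, its parent has cost at most $C\sigma\Lambda\,\lambda(1+|\log\lambda|)\log(2+r)$. We bound
$$\Sigma_\lambda=\lambda\sum_I\mu(I)^{1/3}\log(2+r),$$
where the sum runs over marked nodes of length $\lambda\sigma$.

- Let $\lambda\le1$. For each integer $j\ge0$, there are $O(1/\lambda)$ nodes with $\lfloor r\rfloor=j$. By (11) and Hölder's inequality, their values $\mu(I)^{1/3}$ sum to at most $C\lambda^{-2/3}(1+j)^{-4/3}$. Hence $\Sigma_\lambda\le C\lambda^{1/3}$.
- Let $\lambda>1$. The $j$-th marked node on either side of $z_0$ has $r\ge j\lambda/3$. By (11), $\Sigma_\lambda\le C\lambda\sum_{j\ge1}(j\lambda)^{-5/4}\le C\lambda^{-1/4}$.

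The sum of $(1+|\log\lambda|)\Sigma_\lambda$ over all powers of two is bounded. We conclude that
$$n\Delta_\to\le C\Lambda\sigma b^{-2/3}\sqrt{nL}+\tilde O(n^{1/4}).$$
In the window, the first term dominates. ∎

*Proof of Theorem 1.* Outside the window, use $\Delta_\to\le G_\to$ and Proposition 4.3. Inside it, Propositions 4.1 and 4.4 give
$$\frac{\Delta_\to}{\Delta_\leftarrow}\le\begin{cases}C\omega^{-1/6}&\text{if }\omega\ge1,\\ C\omega^{1/4}\log(e/\omega)&\text{if }\omega<1.\end{cases}$$
For large $C_0$, this is less than $1$ whenever $\omega\ge C_0$ or $\omega\le1/C_0$. ∎

## 5 Characterizing the Greedy Overhead

For Problem 2.7, no ratio $\theta/n$ has to be excluded.

**Theorem 2.** There is an absolute constant $A$ with the following property. Let $q$ be $K$-regular, with $\log^An\le\theta\le n^2$. With high probability, $G_\leftarrow>0$ and
$$G_\to\le\Big(\frac1{\sqrt2}+o(1)\Big)G_\leftarrow.$$
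In particular, the greedy algorithm returns the true direction.

*Proof.* Proposition 4.1 gives positivity, and Proposition 4.3 handles all $\theta$ outside the window. Assume that $\theta$ is in the window, so that $b,T=\tilde O(1)$. Set $t_0=e^{-\sqrt L}$. This number is $n^{-o(1)}$, and it is smaller than every fixed power of $1/L$.

Lemma 5.1 shows that the sorted columns are close to one another. Lemma 5.2 deduces that the greedy algorithm leaves many tiny remainders, which are expensive in entropy. We then compare the two directions.

Scale the columns and their greedy coupling $g$ to total mass $n\bar s$. Let $u_y(i)$ be the $i$-th largest scaled entry of column $y$, and let $\ell(i)=\min_yu_y(i)$. Both lemmas hold on the events (2) and (5)–(7).

**Lemma 5.1.** For all $y$ and $1\le j\le i\le n$,
$$u_y(j)-\ell(i)=\tilde O\Big(\frac{i-j+\sqrt i}i\Big).$$
In particular, $\sum_{j\le i}(u_y(j)-\ell(j))=\tilde O(\sqrt i)$.

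*Proof.* Let $a$ be the $j$-th largest of the $W_{xy}$, and let $a'$ be the $i$-th largest of the $W_{xy'}$, for any column $y'$. By (6), normalization changes these values by $\tilde O(n^{-1/2})$. It suffices to bound $a-a'$ when it is positive.

By (7),
$$nF(a)\ge j-\tilde O(\sqrt i)\qquad\text{and}\qquad nF(a')\le i+\tilde O(\sqrt i).$$
Since $Z\le T$, we have $F(a)\le e^{-(a-a')/T}F(a')$. If the lower bound on $nF(a)$ is at least $i/2$, taking logarithms proves the claim. Otherwise, $(i-j+\sqrt i)/i\ge1/\tilde O(1)$, and the bound $a\le2LT$ suffices. ∎

**Lemma 5.2.** For every fixed $\eta\in(0,\frac12)$ and all large $n$,
$$G_\leftarrow\ge\frac{(\frac12-\eta)L}{n\bar s}\Big(\int_{2t_0}^\infty\Gamma(\{t\})\,dt-n^{1/2-\eta/3}\Big).$$

*Proof.* Let $i_*$ be the number of indices with $\ell(i)>t_0$. Since $Z\le T$ and $\mathbb EZ=1-o(1)$, we have $\Pr[Z>\frac12]\ge1/(3T)$. Thus $F(1)\ge1/\tilde O(1)$, and (6) and (7) give $i_*\ge n/\tilde O(1)$. By Lemma 4.2, each of the first $i_*$ greedy steps removes more than $t_0$.

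Within a column, entries are selected for the first time in decreasing order. We rank equal entries accordingly. Let $k=k_y(i)$ be the number of distinct entries of column $y$ selected in the first $i\le i_*$ steps. Counting the mass removed gives
$$\sum_{j\le i}\ell(j)\le\sum_{j\le i}g_j\le\sum_{j\le k}u_y(j).$$
By Lemma 5.1,
$$(i-k)t_0\le\sum_{j\le k}\big(u_y(j)-\ell(j)\big)=\tilde O(\sqrt i).$$
An entry first selected at step $i$ has rank $k_y(i)$. Applying Lemma 5.1 again, its remainder after that step is at most
$$u_y(k_y(i))-\ell(i)\le B/\sqrt i,\qquad\text{where }B=\tilde O(1/t_0)=n^{o(1)}.\tag{12}$$

This lets us improve the bound on $i-k_y(i)$. Put $i_0=(B/t_0)^2$. An entry first selected after step $i_0$ has remainder below $t_0$, so it is not selected again within the first $i_*$ steps. Each of the at most $i_0$ earlier entries is selected at most $4LT/t_0$ times in those steps. Hence
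$$i-k_y(i)\le r:=\lceil4LTi_0/t_0\rceil=n^{o(1)}\qquad\text{for all }y\text{ and }i\le i_*.$$
So every column has had its entry of rank $i-r$ selected by step $i$. Since $g$ is nonincreasing,
$$g_i\le\ell(i-r)\qquad\text{for }r<i\le i_*.\tag{13}$$

Fix $y$, and let $i_1=\lceil n^{1-\eta}\rceil$. For $i_1<j\le i_*-r$, the entry of rank $j$ is first selected at a step between $j$ and $i_*$. Let $\rho_j\ge0$ be its remainder after that step. By (12) and (13),
$$u_y(j)-\ell(j-r)\le\rho_j\le B/\sqrt{i_1}.$$
The differences $\ell(j-r)-\ell(j)$ telescope to $\tilde O(r)$. Using Lemma 5.1 for the omitted ranks, we obtain
$$\sum_{i_1<j\le i_*-r}\rho_j\ge\sum_{j\le i_*}\big(u_y(j)-\ell(j)\big)-\tilde O(\sqrt{i_1}+r).$$
The error is at most $n^{1/2-\eta/3}$.

If $i_*<n$, Lemma 5.1 gives $u_y(i_*+1)\le2t_0$. So in all cases $M_y(t)\le i_*$ for $t\ge2t_0$, and
$$\sum_{j\le i_*}\big(u_y(j)-\ell(j)\big)\ge\int_{2t_0}^\infty\big(M_y(t)-\min_{y'}M_{y'}(t)\big)\,dt.$$

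Finally, consider the entropy of the greedy coupling minus that of column $y$, multiplied by $n\bar s$. It equals the sum of $g_i\log(u/g_i)$ over all pieces, where $u$ is the original size of the entry from which $g_i$ is cut. Every term is nonnegative. The pieces cut from the remainder $\rho_j$ contribute at least
$$\rho_j\log\frac{t_0\sqrt{i_1}}B\ge\Big(\frac12-\eta\Big)L\rho_j.$$
Sum over $j$ and average over $y$ with weights $P(y)$. This proves the lemma. ∎

It remains to compare the variances in the two directions. Apply (3) to each row $x$, with $I=(t/s_x,\infty)$ and coefficient $\beta(t)s_x/\bar s$. Up to a negligible truncation error,
$$V(\{t\})\ge\Big(1-\frac1n\Big)\sum_xv(t/s_x).$$
By the Cauchy–Schwarz inequality, a change of variables, and $s_x\le2L$,
$$\int_0^{2LT}\sqrt{\sum_xv(t/s_x)}\,dt\ \ge\ \sum_x\frac{s_x}{\|s\|_2}\int_0^{2LT}\sqrt{v(t/s_x)}\,dt\ \ge\ \|s\|_2\,J.\tag{14}$$
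By (5), the right side is $(1+o(1))\sqrt{2n}\,J$.

Since $V(\{t\})=\tilde O(n)$, removing the range $t<2t_0$ loses only $\tilde O(t_0\sqrt n)$. Apply Lemma 3.3 with $k=1$ and $U=[2t_0,2LT]$, then Lemma 5.2, and let $\eta\to0$. With high probability,
$$G_\leftarrow\ge(1-o(1))\frac{JL^{3/2}}{\sqrt n}-\tilde O\Big(\frac{t_0}{\sqrt n}\Big).\tag{15}$$

In the forward direction, Lemma 3.2 gives
$$\delta_\to\le\bar\delta:=(1+o(1))J\sqrt{2L/n}+t_0/\sqrt n.$$
Apply Lemma 4.2 with $a=T/n$. Its bound is increasing in $\delta$ on $[0,1]$, and $\log(2e^2T/\bar\delta)\le(\frac12+o(1))L$. Therefore
$$G_\to\le(1+o(1))\frac{JL^{3/2}}{\sqrt{2n}}+\tilde O\Big(\frac{t_0}{\sqrt n}\Big).\tag{16}$$

By Proposition 4.1, $G_\leftarrow\ge\Delta_\leftarrow\ge n^{-1/2}/\tilde O(1)$. The error terms in (15) and (16) are thus $o(G_\leftarrow)$, and the theorem follows. ∎

**Remark 5.3.** The proof never evaluates $J$, which carries the dependence on the noise distribution. The factor $\sqrt2$ in (14) is the limit of $\sqrt n\,\|p\|_2$, and comes from the distribution of the cause alone.

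## 6 Conclusion and Future Work

We studied entropic causal inference in the random model for which it was proposed. The greedy algorithm finds the cause for every number of noise states from polylogarithmic to $n^2$. The exact rule does so outside a bounded range of the ratio $\theta/n$. In both cases the reason is that the sorted conditional distributions vary less in the true direction, and this remains so when the noise has far more entropy than either observed variable.

We have not determined the behavior of the exact rule for $n/C_0<\theta<C_0n$. There, Propositions 4.1 and 4.4 are both of order $\sqrt{\log n/n}$, and their constants are not sharp enough to decide the comparison. Other directions include noise distributions with a few very likely states, alphabets of different sizes, and guarantees from finitely many samples.
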